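# Resolution limits of Laguerre projections onto gamma convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Padé and Laguerre procedures that approximate a generalized gamma convolution by a sum of $n$ gammas only read its first Laguerre coefficients. We determine what these coefficients say about the distribution function, for a class of regular univariate heavy-tailed targets containing the log-Normal and Pareto distributions. Let $\bar F$ be the survival function of the target, and let $\delta$ be smaller than every power of $\bar F(m)$. The coefficients up to order $m$, known with accuracy $\delta$, locate the target inside the Thorin class up to a Kolmogorov distance $\bar F\big(m\min(m,\ln\frac1\delta)\big)^{1+o(1)}$, and no better. With the usual $2n+1$ exact coefficients, both procedures have error $\bar F(n^2)^{1+o(1)}$, which is polynomial in $n$ for a Pareto target. The best sum of $n$ gammas has error $\exp(-\Theta(n^{1/2}))$ for the Pareto and $\exp(-\Theta(n^{2/3}))$ for the log-Normal. The Laguerre projection reaches these orders with a much larger basis.

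## 1 Introduction

Thorin proved that the Pareto and log-Normal distributions are infinitely divisible by writing them as limits of sums of independent gamma variables [14, 15]. Such limits are called generalized gamma convolutions, and their theory is laid out in Bondesson's book [1]. A practitioner who wants to simulate, aggregate or divide these distributions has to stop at a finite number $n$ of gammas, and needs to know the price of stopping.

Two procedures have been designed for this projection. The one of Furman, Hackmann, Kuznetsov and Miles [5, 6], called MFK in [10], uses a Padé approximant, and its Laplace transforms converge exponentially fast on compact subsets of the cut plane. Laverny, Masiello, Maume-Deschamps and Rullière [10] minimize a squared distance between Laguerre coefficients, which also works for samples and for random vectors. They observe that the two procedures perform alike on a log-Normal target, and they leave open the rate of their method and the choice of the size of the basis. Later estimators come with consistency results [8, 9]. Clark [3] obtains distributional bounds for moment-matching gamma convolutions of Bessel exit times, whose Thorin measures have bounded support. We know of no sharp rate for the distribution function of a heavy-tailed target.

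We compute these rates in the Kolmogorov distance, by which the projections are compared in [10]. The targets are the regular distributions of Definition 2.1.1. We first show that $m$ coefficients known to $L$ digits resolve the tail up to about $mL$, when $L\le m$ and $L$ is much larger than $-\ln\bar F(m)$. This limits every method that reads only these coefficients. We then show that both procedures have exactly the error that this limit suggests. For the least-squares procedure this takes a separate argument, since its minimizer is not explicit and might place some gammas far in the tail. Finally, we show that the model itself can do much better:

| Kolmogorov error | Pareto, $\bar F(x)=(1+x)^{-\beta}$ | log-Normal $LN(\mu,\sigma)$ |
|---|---|---|
| MFK, or Laguerre with $2n+1$ exact coefficients | $n^{-2\beta+o(1)}$ | $\exp\big(-(2+o(1))\sigma^{-2}\ln^2n\big)$ |
| Best sum of $n$ gammas | $\exp(-\Theta(n^{1/2}))$ | $\exp(-\Theta(n^{2/3}))$ |

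Several of our tools have classical origins. Geometric clustering of nodes goes back to Newman [11]. Testing a quadrature on a Blaschke product that vanishes at its nodes is a standard source of lower bounds [7, 12]. Trading precision against range through Chebyshev polynomials is familiar from [2, 4]. The extremal problem of Subsection 4.1 is close to the one governing the smallest eigenvalue of a Hankel matrix [16].

Section 2 sets up the targets and the two projections. Section 3 computes the resolution of the coefficients. Section 4 deduces the performance of the projections, and Section 5 concludes.

## 2 Gamma convolutions and their coefficients

The target $X$ is fixed throughout. Its distribution function is $F$, and $\bar F=1-F$. Objects attached to another variable $Y$ carry the subscript $Y$, and $d_K(X,Y)=\sup|F-F_Y|$. The letters $c,C$ denote positive constants that depend only on $X$ and on parameters declared fixed.

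### 2.1 Definitions and regular targets

The class $\mathcal G_1$ consists of the distributions with Laplace transform
$$\Phi(z)=\mathbb Ee^{-zX}=e^{-\psi(z)},\qquad \psi(z)=\int_0^\infty\ln(1+sz)\,\nu(ds),$$
where the Thorin measure $\nu$ is positive and $\psi(1)<\infty$. The subclass $\mathcal G_{1,n}$ corresponds to measures with at most $n$ atoms. An atom of mass $\alpha$ at $s$ is a gamma summand with shape $\alpha$ and scale $s$. As in [10], such a convolution is *well-behaved* if its shapes add up to more than $1$. When $Y$ is compared to $X$, we write $D=\psi-\psi_Y$.

**Definition 2.1.1 (Regular targets).** Let $\gamma>0$ and $p\ge1$. We call $X\in\mathcal G_1$ $(\gamma,p)$-regular if the following hold.

1. In the variable $v=\ln s$, the measure $\nu$ has a continuous positive density $g$ for $|v|$ large. Both $-\ln g(v)$ and $-\ln\bar F(e^v)$ are equivalent to $\gamma v^p$ as $v\to+\infty$.
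2. $\psi(e^v)=O(v^p)$ as $v\to+\infty$.
3. Either $-\ln|\Phi(ie^v)|\ge(\gamma-o(1))v^p$ as $v\to+\infty$, or $p=1$ and $\int s^{-N}\nu(ds)<\infty$ for all $N\ge0$.

**Example 2.1.2.** The log-Normal $LN(\mu,\sigma)$ is $(\frac1{2\sigma^2},2)$-regular. For every $\beta>0$, the Pareto distribution $\bar F(x)=(1+x)^{-\beta}$ is $(\beta,1)$-regular.

*Proof.* See Appendix A. ∎

From now on $X$ is $(\gamma,p)$-regular. In particular $\bar F(x^a)=\bar F(x)^{a^p+o(1)}$ for fixed $a>0$. We will prove bounds with $a$ close to $1$ and then let $a\to1$.

### 2.2 Laguerre coefficients and Thorin moments

The Laguerre coefficients of $X$ are $a_k=\mathbb E\varphi_k(X)$, where
$$\varphi_k(x)=\sqrt2\,e^{-x}\sum_{j=0}^k\binom kj\frac{(-2x)^j}{j!},\qquad|\varphi_k|\le\sqrt2 .$$
The loss of [10] is the square of
$$\ell_m(Y)=\Big(\sum_{k=0}^m(a_k-a_{Y,k})^2\Big)^{1/2}.$$

Put $x=\frac{1-s}{1+s}\in(-1,1)$, so that large scales lie near $x=-1$. Let $\xi$ be the finite measure $(1-x)\nu$, written in the variable $x$, and let $\xi_j=\int x^jd\xi$. With $\zeta=\frac{z-1}{z+1}$, the generating function of the Laguerre polynomials and a direct substitution give
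$$\sum_{k\ge0}a_k\zeta^k=\frac{\sqrt2\,\Phi(z)}{1-\zeta},\qquad \psi'(z)=\frac1{1+z}\int\frac{\xi(dx)}{1-x\zeta}.\tag{1}$$
Moreover $\psi(1)=\int\kappa\,d\xi$, where
$$\kappa(x)=\frac1{1-x}\ln\frac2{1+x}=\int_1^\infty\frac{dt}{(t+x)(t+1)}.\tag{2}$$
The loss can thus be compared to a discrepancy between linear functionals of the Thorin measures:
$$\Delta_m(Y)=\max\Big(|D(1)|,\ \max_{j<m}|\xi_j-\xi_{Y,j}|\Big).$$

**Lemma 2.2.1 (Equivalence of the losses).** There is $\Lambda_m=\exp(C\ln^pm)$ such that, for $m\ge2$ and $Y\in\mathcal G_1$, if one of $\ell_m(Y)$ and $\Delta_m(Y)$ is at most $1/\Lambda_m$, then the other is at most $\Lambda_m$ times as large.

*Proof.* See Appendix A. ∎

We use three classical inequalities for a polynomial $q$ of degree at most $k$. Write $\|q\|_I$ for its supremum norm on a compact interval $I$.

- Markov's inequality: $\|q'\|_I\le2k^2\|q\|_I/|I|$.
- Bernstein's inequality: $\max|q'|\le k\max|q|$ on the unit circle.
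- The growth bound $|q(z)|\le\|q\|_I\,\varrho_I(z)^k$. Here $\varrho_I(z)$ is the sum of the semi-axes of the ellipse through $z$ with foci at the ends of $I$, divided by $|I|/2$.

The Chebyshev polynomial $T_k$ is bounded by $1$ on $[-1,1]$, and the absolute values of its coefficients add up to at most $3^k$. It also satisfies
$$|T_k(w)|\ge\sinh\big(ck\min(1,|w^2-1|)^{1/2}\big)\qquad\text{for }|w|\ge1.\tag{3}$$
Indeed, write $w=\cosh(a+ib)$ with $a\ge0$. Then $|w|\ge1$ means $\sinh^2a\ge\sin^2b$. Hence $|w^2-1|=\sinh^2a+\sin^2b\le2\sinh^2a$, while $|T_k(w)|\ge\sinh(ka)$.

### 2.3 Gauss rules and the two projections

The $k$-point Gauss rule of a finite positive measure on an interval is a positive measure on that interval with at most $k$ atoms and the same moments up to order $2k-1$; see [13]. It underestimates the integral of any function with positive derivative of order $2k$, strictly so if the measure has infinite support. By (2), this applies to $\kappa$.

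**Definition 2.3.1 (Projections).** The *MFK projection* is the $Y\in\mathcal G_{1,n}$ for which $\xi_Y$ is the $n$-point Gauss rule of $\xi$. An *$(n,m)$-Laguerre projection* is any $Y\in\mathcal G_{1,n}$ such that
$$\ell_m(Y)\le\inf\{\ell_m(Z):Z\in\mathcal G_{1,n}\text{ well-behaved}\}+e^{-n^2}.$$

By (1), the first definition says that $\psi_Y'$ is the $[n-1/n]$ Padé approximant of $\psi'$ at $1$. Other expansion points amount to rescaling $X$, which preserves regularity. The second definition covers all global minimizers of the loss, with or without the well-behavior constraint, and makes sense even if the infimum is not attained. The univariate experiments of [10] take $m=2n$.

**Lemma 2.3.2 (Competitors).** Let $\eta>0$, and let $\xi'$ be a positive measure on $(-1,1)$ with at most $n-2$ atoms. Suppose that $|\xi_j-\xi'_j|\le\eta$ for $j<m$ and that $\int\kappa\,d\xi'\le\int\kappa\,d\xi+\eta$. Then every $(n,m)$-Laguerre projection satisfies $\Delta_m(Y)\le2\Lambda_m^2(\eta+e^{-n^2})$, provided this bound is at most $1$.

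*Proof.* Add two gammas to the convolution defined by $\xi'$. The first has shape $2$ and a scale tending to $0$. It ensures well-behavior and has no effect in the limit. The second has shape $\alpha\to0$ and a scale $s$ such that $\alpha\ln(1+s)=\int\kappa\,d(\xi-\xi')$; it is omitted if this number is not positive. It changes each moment by at most $2\alpha$. We obtain a well-behaved $Z\in\mathcal G_{1,n}$ with $\Delta_m(Z)\le2\eta$. Apply Lemma 2.2.1 to $Z$ and then to $Y$. ∎

## 3 Resolution of the Laguerre coefficients

### 3.1 Number of coefficients and number of digits

**Theorem 3.1.1 (Resolution).** Let $X$ be $(\gamma,p)$-regular. Let $m\to\infty$, let $\delta=\delta_m\ge0$, and put $L=\min(m,\ln\frac1\delta)$. If $L/\ln^pm\to\infty$, then
$$\sup\{d_K(X,Y):Y\in\mathcal G_1,\ \ell_m(Y)\le\delta\}=\bar F(mL)^{1+o(1)}.$$

For $\delta=0$, some $Y\in\mathcal G_1$ at distance $\bar F(m^2)^{1+o(1)}$ from $X$ has exactly the same $a_0,\dots,a_m$. A procedure that reads only these coefficients errs by at least half this distance on one of the two inputs.

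**Remark 3.1.2 (Comparison with the truncated series).** Since $(x/2)^j/j!\le e^{x/2}$, we have $|\varphi_k(x)|\le\sqrt2\,5^ke^{-x/2}$. The primitive of $\sum_{k\le m}a_k\varphi_k$ therefore varies by $O(e^{-2m})$ on $[8m,\infty)$, and its uniform distance to $F$ is at least $\bar F(8m)/2-O(e^{-2m})$. Knowing that the distribution is in $\mathcal G_1$ extends the visible range from $m$ to $m^2$. The theorem shows that the full gain requires $m^{1-o(1)}$ digits.

The next two subsections prepare the upper and the lower bound.

### 3.2 From moments to distribution functions

We need an inversion inequality that tolerates a missing mass, because the MFK projection does not match $\psi(1)$. Another inversion inequality for gamma convolutions appears in [3].

**Lemma 3.2.1 (Inversion).** Let $Y\in\mathcal G_1$, $b\in(0,1]$, $R\ge1$ and $T\ge e$. Suppose that $|b\,\Phi_Y/\Phi-1|\le\eta\le c$ on the segment $\{1/R+iy:|y|\le T\}$. Then
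$$d_K(X,Y)\le\bar F(R)+C\eta\ln(RT)+C|\Phi(iT)|.$$
Moreover, $|\Phi(iT)|\le CT^{-c}$.

*Proof.* See Appendix A. ∎

**Property 3.2.2 (Stability).** For every $\varepsilon>0$ there is $A$ with the following property. Let $m\ge A$ and $A\ln^pm\le L\le m$. If $Y\in\mathcal G_1$ satisfies
$$|\xi_j-\xi_{Y,j}|\le e^{-L}\ \text{ for }j<m,\qquad D(1)\ge-e^{-L},$$
then $d_K(X,Y)\le\bar F(mL)^{1-\varepsilon}$.

*Proof.* It suffices to prove $d_K\le\bar F(mL)^{1-o(1)}$ along any sequence with $m\to\infty$ and $L/\ln^pm\to\infty$. Call a quantity *negligible* if it is eventually smaller than every fixed power of $\bar F(m)$. Multiplying by a power of $m$ preserves this. Fix $\varepsilon\in(0,1)$, and put
$$R=(mL)^{1-\varepsilon},\qquad\mathcal A=\{z:\Re z\ge0,\ 1/R\le|z|\le R\}.$$

We first show that $D'$ is uniformly negligible on $\mathcal A$. Take $z\in\mathcal A\setminus\{1\}$ and $w=1/\zeta$. Then $|w|\ge1$ and $|w^2-1|\ge4|z|/|1+z|^2\ge1/R$. Let $k=\lfloor L/2\rfloor$. There is an integer $1\le l\le m/k$ with
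$$|w^{2l}-1|\ge c\min\big(1,\tfrac mk|w^2-1|\big).$$
If $|w^2-1|>1/4$, take $l=1$. Otherwise take $l=\lfloor\min(\frac mk,\frac1{4|w^2-1|})\rfloor$, and use $|(1+u)^l-1|\ge l|u|/2$ for $l|u|\le1/4$.

Consider the polynomial
$$P(x)=T_k(x^l)/T_k(w^l).$$
It has degree at most $m$, and $P(w)=1$. By (3), its denominator has modulus at least $\sinh(c\min(k,\sqrt{mk/R}))$, so $P$ is negligible on $[-1,1]$. Now split the kernel of (1) as
$$\frac1{1-x\zeta}=\frac{1-P(x)}{1-x\zeta}+\frac{P(x)}{1-x\zeta}.$$
The first term is a polynomial of degree less than $m$. Expanding it as a power series in $x$, with $|\zeta|\le1$, shows that its coefficients have modulus at most $1+3^k$. It contributes at most $m(1+3^k)e^{-L}$ to $|D'(z)|$, which is negligible. The second term also contributes a negligible amount, because $|(1+z)(1-x\zeta)|\ge1/R$ and the masses of $\xi$ and $\xi_Y$ are bounded.

Put $b=\min(1,e^{-D(1)})$. Then
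$$b\,\Phi_Y(z)/\Phi(z)=\exp\big(D(z)-D(1)+O(e^{-L})\big),\tag{4}$$
which is negligibly close to $1$ on $\mathcal A$. Under the first alternative of condition 3, Lemma 3.2.1 with $T=R/2$ gives $d_K\le\bar F(R)^{1-o(1)}$.

Under the second alternative we need higher frequencies. Fix an integer $N$, and put $y=R/2$ and $t=1/(1+sy)$. We have
$$\Big|\int(1-t)^j\,d(\nu-\nu_Y)\Big|=\frac{y^j|D^{(j)}(y)|}{(j-1)!},$$
which is negligible for $1\le j\le N+1$ by Cauchy's inequality. Hence $\int t^j(1-t)\,d(\nu-\nu_Y)$ is negligible for $0\le j\le N$. Also
$$\int t^N(1-t)\,d\nu\le y^{-N}\int s^{-N}d\nu=O(y^{-N}),$$
and so the same bound holds for $\nu_Y$. For $\Re z\ge0$ and $|z|\ge y$, put $u=t(1-y/z)$. Then
$$\frac{sz}{1+sz}=(1-t)\sum_{j<N}u^j+u^N\frac{sz}{1+sz},\qquad|u|\le2t,\qquad\Big|\frac{sz}{1+sz}\Big|\le\frac{2(1-t)|z|}y .$$
Integrating against $\nu-\nu_Y$ gives $D'(z)=O(y^{-N})$ for these $z$. By (4), Lemma 3.2.1 applies with $T=y^{N/2}$ and $\eta=O(y^{-N/2})$. It yields $d_K\le\bar F(R)+O(y^{-cN})$, with $c$ independent of $N$. Since $p=1$, a large $N$ gives $d_K\le2\bar F(R)$.

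In both cases we conclude by letting $\varepsilon\to0$. ∎

### 3.3 Distributions that the coefficients do not separate

The next lemma says that an approximation of the tail at a given scale needs many gammas near that scale.

**Lemma 3.3.1 (Sparse windows).** Let $v$ be large and $4\le h\le v$. Let $Y\in\mathcal G_1$ be such that the restriction of $\nu_Y$ to $\{|\ln s-v|<h\}$ consists of at most $r$ atoms. Then
$$d_K(X,Y)\ge c\exp\Big(-\big(1+\tfrac{28}{h^2}\big)\big((\gamma+o(1))v^p+Cr\big)\Big),$$
where $o(1)\to0$ as $v\to\infty$, uniformly in $Y$, $h$ and $r$.

*Proof.* Put $\eta=d_K(X,Y)$, which we may assume small. On the sector $|\arg z|\le\pi/3$, $|z|\le2$, integration by parts gives $|\Phi-\Phi_Y|\le\eta|z|/\Re z\le2\eta$, while $|\Phi(z)|\ge\Phi(2)$. Thus $|D|\le C\eta$ there. In particular $\psi_Y(1)\le C$, so that $\int\min(1,s)\,d\nu_Y\le C$. On the rays $\arg z=\pm\pi/4$, Cauchy's inequality and this last bound give respectively
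$$|zD'(z)|\le C\eta\quad(|z|\le1),\qquad|zD'(z)|\le C|z|\quad(|z|\ge1).\tag{5}$$

Let $u_j$ be the logarithms of the atoms in the window, and define
$$H(w)=e^{-M(w-v)^2}\prod_j\tanh^2\frac{w-u_j}3,$$
with $M\ge1$ to be chosen. On the strip $|\Im w|\le3\pi/4$, this function is analytic and bounded by $e^{6M-M(\Re w-v)^2}$.

For $z=-e^{-w}$ and $s=e^u$, we have $\frac{sz}{1+sz}=\frac1{1-e^{w-u}}$. Its only pole in the strip is $w=u$, with residue $-1$. The boundary of the strip corresponds to the two rays above. The residue theorem, Fubini's theorem and (5) give
$$\Big|\int H(\ln s)\,d(\nu-\nu_Y)\Big|=\frac1{2\pi}\Big|\oint H(w)\,zD'(z)\,dw\Big|\le Ce^{6M}\big(\eta+e^{-Mv^2}\big).$$

The function $H$ vanishes at the $u_j$, and $H(u)\le Ce^{-(M-1)h^2}\min(1,e^u)$ outside the window. Hence $\int H\,d\nu_Y\le Ce^{-(M-1)h^2}$. Since $\ln\tanh^2(u/3)$ is integrable on $\mathbb R$, Jensen's inequality on $[v,v+1]$ gives
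$$\int H\,d\nu\ge e^{-M-B},\qquad B=(\gamma+o(1))v^p+Cr .$$
With $M=1+4B/h^2$, we obtain
$$e^{-M-B}\le Ce^{6M}\eta+Ce^{6M-Mv^2}+Ce^{-4B}.$$
As $4\le h\le v$, the last two terms are $o(e^{-M-B})$. Therefore $\eta\ge ce^{-7M-B}$. ∎

We next bound the scales that a Gauss rule can reach.

**Lemma 3.3.2 (Extreme nodes).** Fix $\varepsilon>0$ and let $N$ be large. Let $0<\rho\le2$, $I=(-1,-1+\rho)$ and $1\le k^2\le\rho N$. Every real polynomial $q\ne0$ of degree at most $k$ satisfies
$$\int_I(1+x)q^2\,d\xi>N^{-1-\varepsilon}\int_Iq^2\,d\xi .$$
Consequently, all nodes of the $k$-point Gauss rule of $\xi|_I$ satisfy $1+x>N^{-1-\varepsilon}$.

*Proof.* Use the variable $t=1+x=\frac2{1+s}$, and put $\theta=N^{-1-\varepsilon}$. On some interval $(0,\rho_0]$, the measure $\xi$ has the continuous positive density $2g(\ln s)/t$. Normalize $q$ so that its supremum norm on $[0,\min(\rho,\rho_0)]$ is $1$. Markov's inequality gives $|q'|\le CN$ there. So $|q|\ge1/2$ on a subinterval of length $c/N$ on which $t\ge c/N$.

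This subinterval contributes at least $N^{-1}\bar F(N)^{1+o(1)}$ to $\int_I(t-\theta)q^2d\xi$. The negative part of this integral is at most
$$\theta\,\xi(t\le\theta)\le N^{-1}\bar F(N^{1+\varepsilon})^{1-o(1)},$$
which is smaller. For the last statement, take $q$ vanishing at all nodes but one. ∎

*Proof of Theorem 3.1.1.* If $\ell_m(Y)\le\delta$, then $\Delta_m(Y)\le e^{-L/2}$ by Lemma 2.2.1. Property 3.2.2 gives the upper bound.

For the lower bound, we replace the far end of the Thorin measure by a Gauss rule, and restore $\psi(1)$ with one more atom. Take $\rho=L/m$, $I=(-1,-1+\rho)$ and $k=\lceil4L\rceil$, so that $16mL\le k^2/\rho\le25mL$. Fix $\varepsilon>0$. By Lemma 3.3.2, all scales of the $k$-point Gauss rule of $\xi|_I$ are below $(mL)^{1+2\varepsilon}$.

A Gauss rule depends continuously on the moments as long as their Hankel matrix is positive definite. Hence, for small $\alpha>0$ and uniformly in $y\in\bar I$, the moments of $\xi|_I-\alpha\delta_y$ define a $k$-point rule $G_{\alpha,y}$ with positive weights and nodes in $I$, obeying the same bound on the scales. Consider
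$$y\mapsto\int\kappa\,d(G_{\alpha,y}+\alpha\delta_y)-\int_I\kappa\,d\xi .$$
For $\alpha$ small, this continuous function is negative at $y=-1+\rho$. It tends to $+\infty$ as $y\to-1$, so it has a zero $y\in I$. Define $Y$ by replacing $\xi|_I$ with $G_{\alpha,y}+\alpha\delta_y$. Then $D(1)=0$, and the moments of $\xi$ and $\xi_Y$ agree up to order $2k-1$.

If $L=m$, this gives $\ell_m(Y)=0$. Otherwise, for $j<m$, the Taylor polynomial of $x^j$ at $-1$ of degree $2k-1$ has error at most $(m\rho)^{2k}/(2k)!\le e^{-8L}$ on $I$. Thus $\Delta_m(Y)\le Ce^{-8L}$, and $\ell_m(Y)\le e^{-L}=\delta$ by Lemma 2.2.1.

Above the scale $(mL)^{1+2\varepsilon}$, the measure $\nu_Y$ consists of at most one atom. Lemma 3.3.1 with $v=(1+3\varepsilon)\ln(mL)$ and $h=\sqrt v$ gives
$$d_K(X,Y)\ge\bar F\big((mL)^{1+3\varepsilon}\big)^{1+o(1)}.$$
Let $\varepsilon\to0$. ∎

## 4 Performance of the projections

### 4.1 The usual size of the basis

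Theorem 3.1.1 concerns the worst distribution compatible with the coefficients. We now show that the two projections do no better than that one.

**Theorem 4.1.1 (Rate of both projections).** Let $X$ be $(\gamma,p)$-regular. Let $Y_n$ be its MFK projection, or any $(n,2n)$-Laguerre projection. Then
$$d_K(X,Y_n)=\bar F(n^2)^{1+o(1)}\qquad(n\to\infty).$$

The idea is that a gamma with scale far above $n^2$ does nothing for the loss, so a minimizer cannot afford many of them. To make this precise we need the optimal loss up to a small factor. It is governed by
$$K_j=\max\Big\{|q(z)|^2:\ |z|=1,\ q\text{ real},\ \deg q\le j,\ \int q^2d\xi=1\Big\}.$$
Let $(q_j,z_j)$ attain this maximum.

**Lemma 4.1.2.** For $j$ large and $r\ge1$,
$$c(1+\sqrt2)^{2j}\le K_j\le C^j,\qquad|\Im z_j|\ge c,\qquad K_{j+r}\ge\sinh^2(cr)\,K_j .$$

*Proof.* The lower bound on $K_j$ comes from evaluating $T_j$ at $i$. Let $I$ be a fixed compact interval on which $\xi$ has a density bounded below. Markov's inequality gives $\|q_j\|_I\le Cj$, so $|q_j(z)|\le Cj\,\varrho_I(z)^j$. This proves $K_j\le C^j$.

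By condition 1, we may take $I=[1-c_0,1-e_0]$, with $c_0$ small and $e_0$ so much smaller that $\varrho_I\le2$ on $|z-1|\le e_0$. Since $2<1+\sqrt2$, the point $z_j$ is not in this disc for $j$ large. The same argument works near $-1$, so $|\Im z_j|\ge c$.

Finally $\int(q_jT_r)^2d\xi\le1$, and (3) bounds $|T_r(z_j)|$ from below. ∎

*Proof of Theorem 4.1.1.* The MFK projection matches the moments of order less than $2n$ and has $D(1)\ge0$. Property 3.2.2 gives the upper bound. By Lemma 3.3.2 all its scales are at most $n^{2+o(1)}$, and Lemma 3.3.1 with $r=0$ and $h=\sqrt v$ gives the lower bound.

Now let $Y_n$ be a Laguerre projection. We construct a competitor, and then count the large scales of $Y_n$.

*A competitor.* Write $K,q,z$ for $K_{n-3},q_{n-3},z_{n-3}$, and let $\omega(x)=(x-z)^2(x-\bar z)^2$. By Lemma 4.1.2, $c\le\omega\le16$ on $[-1,1]$. Define $\xi'$ by requiring that $\omega\xi'$ be the $(n-2)$-point Gauss rule of $\omega\xi$, and put
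$$\mathcal E(P)=\int P\,d(\xi-\xi').$$
Then $\mathcal E$ vanishes on the multiples of $\omega$ of degree at most $2n-1$. In particular
$$\int q^2d\xi'\le C\int q^2\omega\,d\xi'=C\int q^2\omega\,d\xi\le C.$$

Let $P$ be a real polynomial of degree at most $2n-1$. Let $u$ be the cubic that matches $P/q^2$ and its derivative at $z$ and $\bar z$. Then $P-uq^2$ is a multiple of $\omega$ of degree at most $2n-1$, so $\mathcal E(P)=\mathcal E(uq^2)$. Since $|q|$ is maximal on the circle at $z$, Bernstein's inequality gives $|q'(z)|\le n|q(z)|$. Bounding $u$ by its interpolation data, we get
$$|\mathcal E(P)|\le C\|u\|_{[-1,1]}\le Cn\big(|P(z)|+|P'(z)|\big)/K.\tag{6}$$
Hence $|\xi_j-\xi_j'|\le Cn^2/K$ for $j<2n$.

For $t>1$, write
$$\frac1{t+x}=P_t(x)+\frac{\omega(x)}{\omega(-t)(t+x)} .$$
Here $P_t$ is the cubic that matches $1/(t+x)$ and its derivative at $z$ and $\bar z$. By (6), $|\mathcal E(P_t)|\le Cn/(tK)$. The functional $\mathcal E$ is nonnegative on the second term, because the Gauss rule of $\omega\xi$ underestimates $1/(t+x)$. Integrating as in (2) gives $\mathcal E(\kappa)\ge-Cn/K$.

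Lemma 2.3.2 and the bounds on $K$ now give
$$\Delta_{2n}(Y_n)\le\exp(C\ln^pn)/K\le e^{-n}.\tag{7}$$
The upper bound of the theorem follows from Property 3.2.2 with $L=n$.

*Counting large scales.* Fix $\varepsilon>0$ and put $\theta=\frac12n^{-2-2\varepsilon}$. Suppose that $\xi_{Y_n}$ has at least $r+3$ atoms with $1+x\le\theta$, where $1\le r\le n/2$. Let $Q$ be a real polynomial of degree at most $n-3-r$ that vanishes at all atoms with $1+x>\theta$, normalized by $\int Q^2d\xi=1$. Put $P=(1+x-\theta)Q^2$.

Then $\int P\,d\xi_{Y_n}\le0$, whereas $\int P\,d\xi\ge\theta$ by Lemma 3.3.2 with $\rho=2$ and $N=n^2$. The coefficients of $P$ are bounded by its maximum on the unit circle, hence by
$$2K_{n-3-r}\le2K/\sinh^2(cr).$$
Since $\deg P<2n$, inequality (7) yields
$$\theta\le\frac{4n\exp(C\ln^pn)}{\sinh^2(cr)},$$
that is, $r\le C\ln^pn$. So $Y_n$ has $O(\ln^pn)$ scales above $n^{2+3\varepsilon}$.

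Take $h=\sqrt{\ln n}$, and cut $[(2+3\varepsilon)\ln n,(2+4\varepsilon)\ln n]$ into windows of length $2h$. One of them contains $O(\ln^{p-1/2}n)$ logarithms of scales. Lemma 3.3.1 gives
$$d_K(X,Y_n)\ge\bar F(n^{2+4\varepsilon})^{1+o(1)}.$$
Let $\varepsilon\to0$. ∎

**Remark 4.1.3 (Estimation from samples).** Fix $n$ and replace $a_0,\dots,a_{2n}$ by sample means, as in [10]. Laguerre coefficients are bounded, so the empirical loss converges almost surely to $\ell_{2n}^2$, uniformly on $\mathcal G_{1,n}$. For all large enough samples, any global minimizer is therefore an $(n,2n)$-Laguerre projection. Theorem 4.1.1 thus describes an error of the estimator that persists as the sample size tends to infinity.

### 4.2 Larger bases and best approximations

We now measure how much of this error is due to the size of the basis.

**Theorem 4.2.1 (Best rate with $n$ gammas).** Let $X$ be $(\gamma,p)$-regular and let $n\to\infty$.

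1. Every $Y\in\mathcal G_{1,n}$ satisfies $d_K(X,Y)\ge\exp(-Cn^{p/(p+1)})$.
2. If $m\ge2n$ and $\ln m=o(n^{1/(p+1)})$, every $(n,m)$-Laguerre projection satisfies $d_K(X,Y)\le\bar F(nm)^{1-o(1)}$.
3. If $m=\lfloor\exp(c_0n^{1/(p+1)})\rfloor$, with $c_0>0$ fixed and small enough, every $(n,m)$-Laguerre projection satisfies $d_K(X,Y)\le\exp(-cn^{p/(p+1)})$.

*Proof.* Put $V=n^{1/(p+1)}$. Some window of length $8$ in $[V,2V]$ contains at most $16n/V=16V^p$ logarithms of scales of $Y$. Lemma 3.3.1 with $h=4$ gives the first point.

For the other two, partition $(-1,1)$ into $O(\ln m)$ intervals $I$ satisfying
$$|I|\le\max\big(1/m,\operatorname{dist}(I,\{-1,1\})\big).$$
On each of them, replace $\xi$ by its $k$-point Gauss rule, with $k=\lfloor cn/\ln m\rfloor$. For $c$ small, the resulting measure $\xi'$ has at most $n-2$ atoms. It also satisfies $\int\kappa\,d\xi'\le\int\kappa\,d\xi$.

On the disc of radius $|I|$ around the midpoint of $I$, we have $|x^j|\le e$ for $j<m$. The Taylor polynomial of degree $2k-1$ therefore approximates $x^j$ on $I$ within $C4^{-k}$, and $|\xi_j-\xi'_j|\le C4^{-k}$.

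If $\ln m\le c_0V$ with $c_0$ small, Lemma 2.3.2 shows that every Laguerre projection satisfies $\Delta_m(Y)\le e^{-L}$, with $L=cn/\ln m\le m$. We have
$$L/\ln^pm=c(V/\ln m)^{p+1},\qquad\ln(mL)\sim\ln(mn).$$
Property 3.2.2 gives the second point. Applied with $\varepsilon=1/2$, it gives the third. ∎

## 5 Conclusion

For regular heavy-tailed targets, the accuracy of both projections is set by the coefficients they read. With $2n+1$ exact coefficients they reproduce the tail up to $n^{2+o(1)}$, whereas $n$ well-placed gammas have a stretched-exponential error. The Laguerre loss attains the optimal order of $\ln d_K$ when $\ln m$ is a small multiple of $n^{1/(p+1)}$. By Theorem 3.1.1, $\ln m$ must be at least of this order for the coefficients to determine the distribution within $\mathcal G_1$ to that accuracy. A practical improvement should therefore use other information, such as the Laplace transform at several widely spaced points.

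Our statements are asymptotic, sharp on the logarithmic scale, and univariate. For the least-squares projection, we matched the upper bound $\bar F(nm)^{1-o(1)}$ by a lower bound only at $m=2n$. We do not know whether it is sharp for larger $m$. The resolution of the tensorized basis for dependent random vectors is not addressed here.

## Appendix A: Proofs of auxiliary results

*Proof of Example 2.1.2.* Both distributions belong to $\mathcal G_1$ [14, 15], and their tails are as required. Wherever $\Phi$ extends analytically and without zeros to the upper side of the negative axis, Stieltjes inversion shows that $\nu$ has the density
$$g(v)=\tfrac1\pi\,\Im\big(z\psi'(z)\big),\qquad z=-e^{-v}+i0 .$$

For the Pareto distribution,
$$\Phi(z)=\beta e^zz^\beta\Gamma(-\beta,z)=\mathbb E\frac G{G+z},$$
where $G$ is a gamma variable with shape $\beta$ and scale $1$. The first expression gives $z\psi'=\beta/\Phi-z-\beta$. The second gives $\Im\Phi(-b+i0)=-\pi b^\beta e^{-b}/\Gamma(\beta)$. Hence
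$$g(v)=\frac{\beta\,b^\beta e^{-b}}{\Gamma(\beta)\,|\Phi(-b+i0)|^2},\qquad b=e^{-v}.$$
The standard expansions of the incomplete gamma function give $\Phi(z)\to1$ at $0$ and $z\Phi(z)\to\beta$ at infinity, for $|\arg z|\le\pi$. Conditions 1 and 2 follow, as does the second alternative of condition 3.

For the log-Normal we may take $\mu=0$ by scaling. Mellin inversion gives the entire function
$$W(w)=\Phi(e^w)=\frac1{2\pi i}\int_{\Re q=a}\Gamma(q)\,e^{\sigma^2q^2/2-qw}\,dq\qquad(a>0),$$
and $g(v)=-\frac1\pi\Im\frac{W'}W(-v+i\pi)$. With $\Psi$ the digamma function, we have
$$|\ln\Gamma(a+it)-\ln\Gamma(a)-it\Psi(a)|\le t^2\Psi'(a)/2,$$
and $\Psi'(a)\to0$ as $a\to\infty$. This justifies, by dominated convergence, the two saddle-point evaluations below.

Let $u\to+\infty$, and choose $a\sim u/\sigma^2$ such that $\sigma^2a+\Psi(a)=u$. Locally uniformly in $w\in\mathbb C$,
$$W(u+w)=\frac{\Gamma(a)\,e^{\sigma^2a^2/2-a(u+w)}}{\sigma\sqrt{2\pi}}\Big(e^{-w^2/(2\sigma^2)}+o(1)\Big).$$
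The values $w=0$ and $w=i\pi/2$ give condition 2 and the first alternative of condition 3. The logarithmic derivative at $w=i\pi$ gives $g(-u)\to\sigma^{-2}$.

Now let $v\to+\infty$. Moving the contour past $q=0$ shows that $W\to1$ and $W'\to0$ at $-v+i\pi$. By the reflection formula, $\Im W(-v+i\pi)=-\pi J(v)$, where
$$J(v)=\frac1{2\pi i}\int_{\Re q=a}\frac{e^{\sigma^2q^2/2-qv}}{\Gamma(1+q)}\,dq$$
for any real $a$. Choose $a\sim v/\sigma^2$ such that $\sigma^2a-\Psi(1+a)=v$. Then
$$J(v)\sim\frac{e^{\sigma^2a^2/2-av}}{\sigma\sqrt{2\pi}\,\Gamma(1+a)},\qquad J'(v)\sim-aJ(v).$$
Therefore $g(v)=(-J'\Re W-J\Re W')/|W|^2\sim aJ(v)$, and $-\ln g(v)\sim v^2/(2\sigma^2)$. ∎

*Proof of Lemma 2.2.1.* By (1), the Taylor coefficients of $\psi$ in the variable $\zeta$ are $\psi(1)$ and $(\xi_0+\dots+\xi_{j-1})/j$ for $j\ge1$. So $\Delta_m$ is within a factor $2m$ of the largest modulus of a coefficient of $[D]$, where brackets denote truncation at degree $m$ in $\zeta$.

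Let $S=\sum a_k\zeta^k$, so that $S_Y=Se^D$. Modulo $\zeta^{m+1}$,
$$S_Y-S\equiv S\big(e^{[D]}-1\big),\qquad D\equiv\ln\big(1+[S_Y-S]/S\big).$$
On the disc $|\zeta|\le1-1/m$ we have $|z|\le2m$ and $\Phi(2m)\le|\Phi(z)|\le1$. By condition 2, both $|S|$ and $1/|S|$ are at most $\exp(C\ln^pm)$ there.

If the constant in $\Lambda_m$ is large enough, the smallness assumption makes $|[D]|$, or respectively $|[S_Y-S]/S|$, at most $1/2$ on this disc. Apply Cauchy's inequality to the corresponding right-hand side, using $(1-1/m)^{-m}\le4$. ∎

*Proof of Lemma 3.2.1.* For $a\in[0,1]$, the function
$$u\mapsto-\ln|\Phi(a+ie^u)|=\tfrac12\int\ln\big((1+as)^2+s^2e^{2u}\big)\nu(ds)$$
is convex, and its increment over $[0,1]$ is bounded below by a positive constant. Its slope on $[1,\infty)$ is therefore at least $c$. With $a=0$, this proves the last statement.

With $a=1/R$, the same convexity holds for $Y$, and by assumption its increment differs from that of $X$ by $O(\eta)$. So for $|y|\ge T$, both $|\Phi(a+iy)|$ and $b|\Phi_Y(a+iy)|$ are at most $2|\Phi(iT)|(|y|/T)^{-c}$. The inversion formula
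$$F(x)-bF_Y(x)=\frac1{2\pi i}\int_{\Re z=1/R}e^{zx}\,\frac{\Phi(z)-b\,\Phi_Y(z)}z\,dz$$
then converges absolutely. For $x\le R$, it gives
$$|F(x)-bF_Y(x)|\le\eta':=C\eta\ln(RT)+C|\Phi(iT)|.$$
Taking $x=R$ shows that $1-b\le\bar F(R)+\eta'$. Hence $|F-F_Y|\le\bar F(R)+2\eta'$ on $[0,R]$. Beyond $R$, both distribution functions lie in $[F(R)-\eta',1]$. ∎
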